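# The cost of an unshifted barrier: iteration complexity of variable Bregman Majorization–Minimization, with application to nonconvex Poisson imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations variable Bregman majorization-minimization (MM) algorithms need to reach an approximate critical point of a Poisson likelihood with a smooth nonconvex penalty. We compare the logarithmic majorant of penalized ML-EM, whose barrier lies at zero, with its variant whose barrier is shifted to $-\mu<0$.

For rational penalties and a fixed small tolerance, the worst-case complexity of the unshifted algorithm is doubly exponential in the number $N$ of pixels. It is at least $2^{2^{cN}}$ on instances with bounded data, a purpose-built penalty and a constant initial image. It is at most $2^{2^{O(N\ln N)}}$ whenever the degree, the number of measurements and the conditioning constants are polynomial in $N$.

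For fixed smoothness constants and initial objective gap, a shift $\mu\le1$ gives the dimension-free bound $O(\epsilon^{-4}\ln^2(3/\mu))$ at tolerance $\epsilon$, and the dependence on $\mu$ is optimal. Finally, we exhibit a Poisson denoising problem with the standard Geman–McClure penalty on which the unshifted algorithm needs $2^{\Omega(N)}$ iterations, while any fixed admissible shift needs $O(N)$.

## 1. Introduction and related work

Many reconstruction methods for Poisson data descend from the ML-EM algorithm [13] and its penalized versions [5, 9]. They majorize the data fidelity term by a separable function with a logarithmic barrier at zero. Fessler and Hero [8] observed that a positive background allows the barrier to be moved outside the nonnegative orthant.

Adly et al. [1] recently unified these *Log-0* and *Log-shift* majorants within the variable Bregman MM (VBMM) framework and proved convergence to a critical point for nonconvex penalties. Their analysis covers the Log-0 majorant only when the pixels are kept above a positive floor, and it then gives the same kind of asymptotic guarantee for both families. Their experiments do separate the two: the stopping test is met after 1158 iterations with the best Log-shift majorant, and after 11437 with the best Log-0 majorant [1, Table 4].

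This raises the question of how much the position of the barrier can matter. Without a penalty, ML-EM has an $O(\ln N/k)$ rate on the normalized objective and needs neither a floor nor a shift (see [14]). We show that nonconvexity changes this drastically. All our results use the stopping test of [1].

- **Unshifted barrier.** For rational penalties and a fixed small tolerance, we determine the double logarithm of the worst-case number of iterations up to a factor $O(\ln N)$. Theorem 5.1 gives the lower bound $2^{2^{cN}}$. Theorem 4.2 gives the upper bound $2^{2^{O(N\ln N)}}$ when the parameters of the problem are polynomial in $N$.
- **Shifted barrier.** For objectives with a Lipschitz gradient, any admissible shift or floor $\mu\in(0,1]$ yields a polynomial bound in which $\mu$ enters only through $\ln^2(3/\mu)$ (Theorem 4.1). This dependence is sharp (Proposition 4.1). On the instances of Theorem 5.1, a fixed shift needs $O(\ln N)$ iterations.
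- **The Geman–McClure model.** An exponential separation already occurs for the objective of [1], with the identity as forward operator (Theorem 6.1).

Slow escape from the boundary has been studied for other methods. Chen, Li and So [3] show that Bregman methods can stall for any prescribed time if they start close enough to the boundary. Ding and Toh [6] construct smooth objectives for which entropic mirror descent has noncritical cluster points. The closest work is that of Anagnostides et al. [2] on potential games. They prove exponential lower bounds for multiplicative weights, an upper bound exponential in $\epsilon^{-2}$ for a lazy alternating variant, and a doubly exponential lower bound for multiplayer fictitious play. Li et al. [12] obtain a bound doubly exponential in the horizon for softmax policy gradient.

In [2, 12], as in [7], the iterates leave a succession of traps after longer and longer waits. Section 6 borrows this mechanism. Theorem 5.1 needs a different one, since each escape releases a fixed amount of the objective and only $O(\ln N)$ is available. In our construction, the pixels that violate optimality take turns and none of them escapes during its turn. Two classical ingredients are used: Nesterov's Chebyshev–Rosenbrock valley (see [10]), and repeated squaring as in the extremal examples for Łojasiewicz exponents [11]. The upper bound adapts the talweg method of D'Acunto and Kurdyka [4].

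Section 2 gathers preliminaries and Section 3 describes the algorithm. Section 4 proves the upper bounds, and Section 5 the doubly exponential lower bound. Section 6 treats the Geman–McClure model.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We set $\chi(s)=s/(1+s)$.

### 2.1 Approximate critical points

For $F$ differentiable on $\mathbb R_+^N$, the projected gradient residual $G(x)=x-\operatorname{proj}_{\mathbb R_+^N}(x-\nabla F(x))$ has components $\min\{x_n,\partial_nF(x)\}$. We call $x$ *$\epsilon$-critical* if $\|G(x)\|_\infty\le\epsilon$. This fails exactly when some pixel $n$ satisfies
$$\partial_nF(x)<-\epsilon\qquad\text{or}\qquad \min\{x_n,\partial_nF(x)\}>\epsilon. \tag{2.1}$$

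### 2.2 A talweg estimate

The following variant of the argument of [4] only requires the gradient to be rational.

**Lemma 2.1 (Talweg bound).** *Let $\Psi:\mathbb R^N\to\mathbb R$ satisfy $\nabla\Psi=(p_1,\dots,p_N)/q$, where the $p_n$ and $q$ are polynomials of degree at most $D$ and $q>0$. Suppose that $\{\Psi\le t_0\}$ is a nonempty subset of $[-a,a]^N$. Let $\varsigma(t)=\min\{\|\nabla\Psi(u)\|:\Psi(u)=t\}$. Then*
$$\int_{\min\Psi}^{t_0}\frac{dt}{\varsigma(t)}\le 2aN(3D+1)^N .$$

*Proof.* Let $\eta>0$ and $\Gamma(u,\lambda)=\nabla(\|\nabla\Psi\|^2)(u)-\lambda\nabla\Psi(u)$. By Sard's theorem, $\Gamma$ has a regular value $v$ such that $|\langle v,u\rangle|\le\eta$ on $[-a,a]^N$. Then $\mathcal C=\Gamma^{-1}(v)$ is a smooth curve in $\mathbb R^{N+1}$.

Almost every $t\in[\min\Psi,t_0]$ is a regular value of $\Psi$. For such a $t$, let $u$ minimize $\|\nabla\Psi\|^2-\langle v,\cdot\rangle$ on $\{\Psi=t\}$. The Lagrange rule gives $(u,\lambda)\in\mathcal C$ for some $\lambda$, and $\|\nabla\Psi(u)\|^2\le\varsigma(t)^2+2\eta$. Along $\mathcal C$ we have $|d\Psi|\le\|\nabla\Psi\|\sum_n|du_n|$. The area formula therefore yields
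$$\int_{\min\Psi}^{t_0}\frac{dt}{\sqrt{\varsigma(t)^2+2\eta}}\le\sum_{n=1}^N\int_{-a}^a\#\big(\mathcal C\cap\{u_n=s\}\big)\,ds .$$
For almost every $s$, the intersection is transversal. Its points are then nondegenerate solutions of $q^3(\Gamma-v)=0$, a system of $N$ polynomial equations of degree at most $3D+1$ in the $N$ remaining unknowns. Bézout's theorem bounds their number by $(3D+1)^N$. We conclude by letting $\eta\to0$. ∎

## 3. Mathematical model

### 3.1 Problem formulation

We consider the problem
$$\operatorname*{minimize}_{x\in\mathbb R_+^N}\ F(x)=\sum_{m=1}^M\big(H_mx-y_m\ln(H_mx+b_m)\big)+\mathcal R(x),\tag{3.1}$$
where $H_m$ is the $m$-th row of $H$. We set
$$e_n(x)=\sum_{m=1}^M\frac{y_mH_{m,n}}{H_mx+b_m},\qquad \rho=\min_m\frac{b_m}{H_m\mathbf 1}.$$

**Assumption 3.1.**

(a) $H\in\mathbb R_+^{M\times N}$ has no zero row, $y\in\mathbb N^M$, $H^\top y>0$, $b>0$, and $F$ is coercive on $\mathbb R_+^N$.

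(b) There are constants $B\ge1$ and $M_{\mathcal R}\in(0,B]$ such that, on $\mathbb R_+^N$, $\nabla\mathcal R$ is $M_{\mathcal R}$-Lipschitz, $\nabla F$ is $B$-Lipschitz, and $e_n\le B$ for every $n$.

### 3.2 The algorithm

For $\mu\in[0,\rho]$, define
$$Q(x,z)=F(z)+\langle\nabla F(z),x-z\rangle+\sum_{n=1}^Ne_n(z)\Big(x_n-z_n-(z_n+\mu)\ln\frac{x_n+\mu}{z_n+\mu}\Big)+\frac{M_{\mathcal R}}2\|x-z\|^2 .$$
Then $F(x)\le Q(x,z)$ for all $x,z\in\mathbb R^N_+$ with $x+\mu\mathbf 1>0$ and $z+\mu\mathbf 1>0$ [1, Proposition 5.2 and Section 6.2]. This follows from the descent lemma for $\mathcal R$ and from Jensen's inequality applied to $H_mx+b_m=\sum_nH_{m,n}(x_n+\mu)+(b_m-\mu H_m\mathbf 1)$.

> **Algorithm 1 (VBMM with shift $\mu$).** Choose $x^0\in\mathbb R_+^N$ with $x^0+\mu\mathbf 1>0$. For $k=0,1,\dots$, set $x^{k+1}=\operatorname{argmin}_{x\in\mathbb R_+^N}Q(x,x^k)$.

Let $T_\epsilon(\mu)$ be the first $k$ such that $x^k$ is $\epsilon$-critical, and let $\Delta_0=F(x^0)-\min F$.

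**Proposition 3.1 (One iteration).** *Under Assumption 3.1, let $z=x^k$ and $g=\nabla F(z)$. Then $x_n^{k+1}=\max\{0,\xi_n\}$, where $\xi_n>-\mu$ satisfies the equivalent relations*
$$\xi_n-z_n=-\gamma_ng_n\quad\text{with}\quad\gamma_n=\frac{\xi_n+\mu}{e_n(z)+M_{\mathcal R}(\xi_n+\mu)},\tag{3.2}$$
$$\frac{z_n+\mu}{\xi_n+\mu}=1+\frac{g_n}{e_n(z)+M_{\mathcal R}(\xi_n+\mu)}.\tag{3.3}$$
*Moreover,*
$$F(x^k)-F(x^{k+1})\ge\tfrac12M_{\mathcal R}\|x^{k+1}-x^k\|^2.\tag{3.4}$$

*Proof.* The function $Q(\cdot,z)$ is separable. Its $n$-th partial derivative at $x_n=\xi$ is
$$g_n+e_n(z)\Big(1-\frac{z_n+\mu}{\xi+\mu}\Big)+M_{\mathcal R}(\xi-z_n).\tag{3.5}$$
This increases from $-\infty$ to $+\infty$ on $(-\mu,+\infty)$, and its zero satisfies (3.2) and (3.3). Inequality (3.4) follows from majorization and from the $M_{\mathcal R}$-strong convexity of $Q(\cdot,z)$. ∎

### 3.3 Relation with existing algorithms

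The choice $\mu=\rho$ is the Log-shift algorithm Maj-4 of [1]. The choice $\mu=0$ is the Log-0 algorithm Maj-6 without a floor, that is, penalized ML-EM. Formally setting $\mu=M_{\mathcal R}=0$ in (3.3) gives Green's one-step-late iteration [9].

Running Maj-6 on $[\epsilon_0,+\infty)^N$, as in [1], amounts to Algorithm 1 with $\mu=\epsilon_0$ in the variable $x-\epsilon_0\mathbf 1$, with background $b+\epsilon_0H\mathbf 1$. Theorem 4.1 below therefore covers floors as well as shifts.

## 4. Complexity analysis

### 4.1 Escape from a noncritical point

Both upper bounds rest on the following lemma.

**Lemma 4.1 (Escape time).** *Under Assumption 3.1, let $\epsilon,\nu\in(0,1]$. Suppose that $x^k$ is not $\epsilon$-critical and that $x^k_n+\mu\ge\nu$ for all $n$. Then $\|x^{k+j}-x^k\|>\epsilon/(2B)$ for some $j\le 8B\epsilon^{-1}\ln(3/\nu)$.*

*Proof.* Let $r=\epsilon/(2B)$ and let $n$ satisfy (2.1). While the iterates stay within distance $r$ of $x^k$, the derivative $\partial_nF$ keeps its sign and has modulus at least $\epsilon/2$. By (3.2), $v=x_n+\mu$ then moves monotonically. Each unclipped step has length at least $\frac r2\min\{v^+,1\}$, where $v^+$ is the new value.

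In the second case of (2.1), $x_n$ stays above $\epsilon/2$, so no clipping occurs. Each step has length at least $r\epsilon/4$, and the ball is left within $5/\epsilon$ steps.

In the first case, $v$ increases. It is multiplied by at least $1+r/2$ at each step until it reaches $1$, which takes at most $8B\epsilon^{-1}\ln(1/\nu)+1$ steps. Three more steps then leave the ball. Both counts are below the stated bound. ∎

Starting from $k_0=0$, we apply Lemma 4.1 as long as $k_i<T_\epsilon(\mu)$. This produces consecutive *windows* $[k_i,k_{i+1}]$ that cover $[0,T_\epsilon(\mu)]$. Over each of them, the iterate moves by more than $\epsilon/(2B)$.

### 4.2 The shifted barrier

**Theorem 4.1 (Complexity with a shift).** *Under Assumption 3.1, let $\epsilon\in(0,1]$, $\mu\in(0,\rho]$ and $\nu=\min\{\mu,1\}$. Then*
$$T_\epsilon(\mu)\le\frac{512\,B^4\Delta_0}{M_{\mathcal R}\,\epsilon^4}\,\ln^2\frac3\nu .$$

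*Proof.* Each window has length at most $W=8B\epsilon^{-1}\ln(3/\nu)$. By (3.4) and the Cauchy–Schwarz inequality, $F$ decreases by at least $M_{\mathcal R}\epsilon^2/(8B^2W)$ over it. There are thus at most $8B^2W\Delta_0/(M_{\mathcal R}\epsilon^2)$ windows. ∎

For comparison, the sufficient decrease and relative error conditions of [1] give a bound of order $\epsilon^{-2}$, with a constant that is polynomial in $1/\mu$. We now show that the squared logarithm cannot be improved.

**Proposition 4.1 (Sharpness in $\mu$).** *There are absolute constants $B,\epsilon,c>0$ with the following property. For every $\mu\in(0,c]$, some three-pixel instance satisfying Assumption 3.1, with $M_{\mathcal R}=B$ and $\Delta_0\le B$, has $T_\epsilon(\mu)\ge c\ln^2(1/\mu)$.*

*Proof.* Fix a smooth $2$-periodic function $q:\mathbb R\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[4/3,5/3]$. Let $\Lambda=\ln(1/\mu)$ and $\sigma\in(0,1/4]$. Take $H=\mathbf I_3$, $y=b=\mathbf 1$ and $x^0=(1,0,0)$. Define $\mathcal R$ so that
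$$F(t,w_1,w_2)=(t/\Lambda-2)^2+\sum_{j=1}^2\Big(w_j-\ln(1+w_j)+\chi(w_j)\big(q(t+j)-\sigma\big)\Big).$$
The conditions on the instance hold with an absolute $B$.

Suppose that $1\le t\le\Lambda$ and $w_j+\mu\le\sqrt\mu$ for $j=1,2$. For small $\mu$, (3.2) shows that $t$ increases by an amount $\asymp1/\Lambda$. By (3.3), $\ln(w_j+\mu)$ increases by at most $4\sigma$. When $q(t+j)=1$, either it decreases by at least $c$ or $w_j$ becomes zero.

Each complete passage through a plateau $\{q(t+j)=1\}$ lasts at least $c\Lambda$ iterations, and the next one begins within $C\Lambda$ iterations. If $\sigma$ is a small enough absolute constant, $\ln(w_j+\mu)$ rises by at most $\Lambda/2$ before a passage, and the passage resets $w_j$ to zero. Hence $w_j+\mu\le\sqrt\mu$ persists until $t>\Lambda$, which takes at least $c\Lambda^2$ iterations.

During this time, some $j$ always has $q(t+j)=0$, and then $\partial_{w_j}F<-\sigma/2$ for small $\mu$. Take $\epsilon=\sigma/2$. ∎

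### 4.3 The unshifted barrier

We now take $\mu=0$ and add an algebraic hypothesis, which the Geman–McClure objective of [1] satisfies.

**Assumption 4.1.**

(a) $\mathcal R$ is a ratio of polynomials of degree at most $d$, with a denominator that does not vanish on $\mathbb R_+^N$.

(b) The constant $A\ge\max\{B,1/M_{\mathcal R}\}$ satisfies $x^0\ge\mathbf 1/A$. Moreover, $x_n\le A$, $e_n(x)\ge1/A$ and $|\partial_nF(x)|\le A$ for all $n$ whenever $F(x)\le F(x^0)$.

Part (b) only names a constant, which exists by coercivity.

**Theorem 4.2 (Complexity without a shift).** *Under Assumptions 3.1 and 4.1, for every $\epsilon\in(0,1]$,*
$$\ln\big(1+T_\epsilon(0)\big)\le C\,A^{10}N\,\big(16(M+d)\big)^N\,\frac1\epsilon\ln\frac2\epsilon .$$
*In particular, $T_\epsilon(0)\le2^{2^{O(N\ln N)}}$ if $A$, $M$, $d$ and $1/\epsilon$ are bounded by polynomials in $N$.*

*Proof.* Let $\Psi(u)=F(u_1^2,\dots,u_N^2)$. Let $u^k$ be the componentwise square root of $x^k$, and let $\delta_k=\|u^{k+1}-u^k\|$. Write $z=x^k$, $x=x^{k+1}$ and $g=\nabla F(z)$. By (3.2),
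$$-g_n(x_n-z_n)\ge e_n(z)\frac{(x_n-z_n)^2}{x_n}\ge\frac1A(\sqrt{x_n}-\sqrt{z_n})^2 .$$
The descent lemma for $F$ and (3.4) then give
$$\delta_k^2\le A\Big(F(z)-F(x)+\frac B2\|x-z\|^2\Big)\le2A^3\big(F(z)-F(x)\big).\tag{4.1}$$
By (3.3), $z_n/x_n\le2A^2$. Using (3.2) again,
$$|\partial_n\Psi(u^k)|=2\big(e_n(z)+M_{\mathcal R}x_n\big)\Big(\sqrt{\frac{z_n}{x_n}}+\frac{z_n}{x_n}\Big)|u_n^{k+1}-u_n^k|\le16A^4|u_n^{k+1}-u_n^k| .$$
On the segment $[u^k,u^{k+1}]$, the gradient $\nabla\Psi$ differs from $\nabla\Psi(u^k)$ by at most $(4AB+2A)\delta_k$. In the notation of Lemma 2.1, we thus have $\varsigma(t)\le22A^4\delta_k$ for every $t\in[F(x),F(z)]$. Together with (4.1), this yields
$$\delta_k\le44A^7\int_{F(x^{k+1})}^{F(x^k)}\frac{dt}{\varsigma(t)} .$$
Lemma 2.1 applies with $a=\sqrt A$ and $D=2M+4d+1$. Since $\|x-z\|\le2\sqrt A\,\delta_k$, we obtain
$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le S:=176A^8N\big(16(M+d)\big)^N .$$
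There are therefore at most $2BS/\epsilon$ windows.

Finally, $x_n^k\ge A^{-1}(2A^2)^{-k}$, so Lemma 4.1 gives
$$k_{i+1}+1\le(k_i+1)\big(1+8B\epsilon^{-1}\ln(3A^2)\big).$$
Multiplying these inequalities over all windows proves the result. ∎

## 5. A doubly exponential lower bound

We now show that the double exponential in Theorem 4.2 is necessary.

**Theorem 5.1 (Main lower bound).** *There are absolute constants $B,\epsilon,c,C>0$ such that, for every $N\ge C$, some instance of (3.1) with $N$ pixels has the following properties.*

*(i) $H$ is a binary matrix with at most two nonzero entries per row and one per column, $y\in\{1,2,3\}^M$, $b=\mathbf 1$ and $x^0=\mathbf 1$.*

*(ii) Assumptions 3.1 and 4.1 hold with $M_{\mathcal R}=B$, $d\le4N$ and $A\le C\ln N$. Moreover, $\Delta_0\le C\ln N$.*

*(iii) For every $\mu\in(0,1/2]$,*
$$T_\epsilon(0)\ge2^{2^{cN}}\qquad\text{and}\qquad T_\epsilon(\mu)\le C\ln N\,\ln^2(3/\mu).$$

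The instance is a union of independent blocks. In each block, *driver* pixels slide down a valley with exponentially many bends. The height of the valley decreases geometrically, so each bend takes a time comparable to the time already elapsed. The position along the bend selects a *witness* pixel whose partial derivative is negative. On average, however, every witness is pushed toward zero, so it remains exponentially small.

### 5.1 Construction of a block

Fix a depth $p\in\mathbb N$ and put $\eta=2^{-p^2}$. The symbol $o(1)$ refers to $p\to\infty$. We will often use that $C^p\sqrt\eta=o(1)$.

The drivers form $2p+1$ pairs $(a,a')$, collected in a vector $z$. Each pair is observed by one measurement, with $H_mx=a+a'$, $y_m=3$ and $b_m=1$. We name the $2p+1$ quantities $8\chi(a)-3$ as
$$t,\ u_1,\dots,u_p,\ r_1,\dots,r_p,\qquad\text{and set }u_0=r_0=t .$$
The *residuals* are the numbers
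$$u_i-2+u_{i-1}^2,\qquad r_i-r_{i-1}^2\quad(1\le i\le p),\qquad a+a'-2\quad\text{(one per pair)}.$$
Together with $t$, they form a triangular system of coordinates for $z$.

Let $P$ be the sum of the squares of the first two families and of the terms $s-3\ln(1+s/3)$, where $s=a+a'-2$. The latter are the Poisson terms of the pairs, up to additive constants. Put
$$\Phi(z)=P+\eta\,r_p^4 .$$
At $z=\mathbf 1$, all named quantities equal $1$, all residuals vanish, and $\Phi=\eta$.

There are $J$ witnesses $w_1,\dots,w_J$. Each is observed by its own measurement, with $H_mx=w_j$ and $y_m=b_m=1$. Given $\sigma\in(0,1/4]$, choose $J$ and $\kappa_1,\dots,\kappa_J\in[-2,2]$ so that every point of $[-2,2]$ is within $\sqrt{\sigma/2}$ of some $\kappa_j$. Let
$$q_j(z)=1+(1-r_p)^4\big((u_p-\kappa_j)^2-1-\sigma\big).$$
Up to an additive constant, the objective of the block is
$$F(z,w)=\Phi(z)+\sum_{j=1}^J\big(w_j-\ln(1+w_j)\big)+\frac1J\sum_{j=1}^J\chi(w_j)q_j(z).\tag{5.1}$$

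The penalty consists of the squared residuals, the term $\eta r_p^4$ and the last sum. It is rational, with denominator $\prod_n(1+x_n)^4$. The function $\chi$ and its derivatives are bounded on $\mathbb R_+$, each driver enters a bounded number of residuals, and the last term of (5.1) is an average. Hence there is an absolute constant $B\ge3$, independent of $p$, $\sigma$ and $J$, that bounds the Lipschitz constants of $\nabla\mathcal R$, $\nabla F$ and $\nabla\Phi$. We take $M_{\mathcal R}=B$.

### 5.2 Geometry of the valley

Define
$$\tau=t^{2^p},\qquad V=\eta\tau^4,\qquad\mathcal T=\{z\ge0:\ t\ge\tfrac12,\ \tau\le2,\ \Phi(z)\le3V\}.$$
On $\mathcal T$, write $t=-2\cos\varphi$ with $\varphi\in(\pi/2,\pi)$, and let $\theta=2^p\varphi$. Since $1/2\le t\le1+o(1)$, we have $\sin\varphi\asymp1$ and
$$\frac{d\ln V}{d\theta}=\frac{8\sin\varphi}{t}\asymp1.\tag{5.2}$$

**Lemma 5.1 (Valley estimates).** *For large $p$, the following hold uniformly in $z\in\mathcal T$.*

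*(i) The entries of $z$ lie in $[1/8,2]$, $r_p=(1+o(1))\tau$, and $u_p=-2\cos\theta+o(1)$.*

*(ii) $cV\le\|\nabla\Phi(z)\|\le C\sqrt V$.*

*(iii) If $\Phi(z)\ge2V$, then $\|\nabla\Phi(z)\|\ge C^{-p}\sqrt V$.*

*Proof.* Since $P\le3V=o(1)$, the vector $\varrho$ of residuals satisfies $\|\varrho\|\le C\sqrt V=C\sqrt\eta\,\tau^2$.

(i) For $\varrho=0$, the recursions give $\bar u_i=-2\cos(2^i\varphi)$ and $\bar r_i=t^{2^i}\in[\min\{\tau,1\},2]$. Note that $\|\varrho\|/\bar r_i\le C\sqrt\eta$. From one index to the next, each of the errors $|u_i-\bar u_i|$ and $|r_i/\bar r_i-1|$ is multiplied by at most $5$ and increased by at most $C\sqrt\eta$, as long as it is below $1$. Both are therefore at most $C^p\sqrt\eta$.

All named quantities thus lie within $o(1)$ of $[-2,2]$. This interval corresponds to $a\in[1/7,5/3]$, and $a'=2-a+o(1)$.

(ii) Differentiate with respect to $t$ at fixed $\varrho$. The error bounds above give
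$$\partial_tu_i=\prod_{j<i}(-2u_j)=2^i\frac{\sin(2^i\varphi)}{\sin\varphi}+o(1),\qquad\partial_tr_i=\prod_{j<i}2r_j=(1+o(1))\,2^it^{2^i-1}.$$
Hence $X=2^{-p}\partial_tz$ satisfies $\|X\|^2\le C\sum_{i\le p}4^{i-p}\le C$. Since $P$ depends only on $\varrho$, we have $\langle\nabla\Phi,X\rangle=(4+o(1))V/t$. This proves the lower bound. The upper bound follows from $\|\nabla P\|\le C\|\varrho\|$ and $\|\nabla(\eta r_p^4)\|\le C\eta\tau^3$.

(iii) In this case $P\ge V/2$, by (i). Let $Y=\sum_i\varrho_i\,\partial z/\partial\varrho_i$, taken at fixed $t$. The recursions give $\|Y\|\le C^p\sqrt V$. Since $P$ is convex in $\varrho$ and vanishes at $\varrho=0$, we have $\langle\nabla P,Y\rangle\ge P$. Also,
$$|\langle\nabla(\eta r_p^4),Y\rangle|\le C^p\eta\tau^3\sqrt V=o(V).$$
Thus $\langle\nabla\Phi,Y\rangle\ge V/4$, and the claim follows. ∎

### 5.3 Dynamics of a block

**Proposition 5.1 (Persistent violation).** *There are absolute constants $\sigma$, $J$ and $p_0$ such that the following holds for $p\ge p_0$. Algorithm 1, applied to (5.1) with $\mu=0$ and $x^0=\mathbf 1$, satisfies $G(x^k)\ne0$ for all $k\le2^{2^p}$, and*
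$$\|G(x^k)\|_\infty\ge\frac{\sigma}{3J}\qquad\text{for }\ 4^{p^2}\le k\le2^{2^p}.$$

*Proof.* We write $\Phi_k,V_k,\theta_k$ for the values at $z^k$. The gradient of $F$ with respect to the drivers is $\nabla\Phi(z^k)+\pi^k$, where
$$\|\pi^k\|\le C\,|1-r_p^k|^3\max_jw_j^k.\tag{5.3}$$
We prove by induction on $k\le2^{2^p}$ that
$$z^k\in\mathcal T,\qquad V_k\ge\frac{c\,\eta}{k+1},\qquad\max_jw_j^k\le\exp\Big(-\frac{4\sigma k}J\Big),\qquad\|\pi^k\|\le\eta^{1/4}V_k.\tag{5.4}$$
This holds for $k=0$. Let $k\ge1$ and assume it for all $l<k$. The constants in Steps 1–3 do not depend on $k$, $p$, $\sigma$ or $J$. The constant $c$ in (5.4) is the one produced by Step 3, and it influences Step 2 only through the choice of $p_0$.

*Step 1: descent.* Let $l<k$ and $s^l=z^{l+1}-z^l$. By (3.2),
$$s^l=-\operatorname{Diag}(\gamma)\big(\nabla\Phi(z^l)+\pi^l\big),\qquad\gamma_n\le1/B .$$
Lemma 5.1(ii) gives $\|\pi^l\|=o(1)\|\nabla\Phi(z^l)\|$ and $\|s^l\|\le C\sqrt\eta$. The entries of $z^{l+1}$ therefore exceed $1/9$, so $\gamma_n\ge c$ and $\|s^l\|\asymp\|\nabla\Phi(z^l)\|$. By the descent lemma,
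$$\Phi_l-\Phi_{l+1}\ge B\|s^l\|^2-\|\pi^l\|\|s^l\|-\tfrac B2\|s^l\|^2\ge\tfrac B4\|s^l\|^2\ge c\,\Phi_l^2.\tag{5.5}$$
Summing, and using the Cauchy–Schwarz inequality, we obtain for $l\le l'\le k$
$$\Phi_l\le\eta,\qquad\Phi_l\le\frac{C}{l+1/\eta},\qquad\|z^{l'}-z^l\|^2\le C(l'-l)\,\Phi_l.\tag{5.6}$$

*Step 2: the drivers stay in $\mathcal T$.* Let $l=k-1$. We have $|V_k/V_l-1|\le C2^p\|s^l\|=o(1)$. If $\Phi_l\le2V_l$, this gives $\Phi_k\le3V_k$. Otherwise, (5.5) and Lemma 5.1(iii) yield
$$\frac{\Phi_k}{\Phi_l}\le1-C^{-p}\eta^{-1/2}\|s^l\|\le\frac{V_k}{V_l},$$
and again $\Phi_k\le3V_k$.

Next, $V_k\le(1+o(1))\Phi_l\le2\eta$, so $\tau\le2$. Finally, $V_k\ge V_l/2\ge c\eta\,2^{-2^p}>\eta\,2^{-4\cdot2^p}$, so $t\ge1/2$. Hence $z^k\in\mathcal T$.

*Step 3: each witness is often pushed down.* For $l\le k$ we have $0<r_p^l\le1$, since $\Phi_l\le\eta$. Consequently $q_j(z^l)\ge-\sigma$. Moreover, $q_j(z^l)\ge1/2$ whenever $r_p^l\ge1/2$ or $|u_p^l-\kappa_j|\ge1$. We claim that, for an absolute constant $\alpha>0$ and every $j$,
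$$V_k\ge\frac{c\,\eta}{k+1}\qquad\text{and}\qquad\#\{l<k:\ q_j(z^l)\ge\tfrac12\}\ge\alpha k.\tag{5.7}$$

Suppose first that $\theta_0<\theta_k+2\pi$. Then $V_k\ge c\eta$ by (5.2). Since $V_k\le2\Phi_k$, (5.6) gives $k\le C/\eta$. It also gives $|1-r_p^l|\le C\sqrt{l\eta}\le1/2$ for $l\le\min\{k,c/\eta\}$. This proves (5.7).

Otherwise, let $l$ be the last index before $k$ with $\theta_l\ge\theta_k+2\pi$. The increments of $\theta$ are $o(1)$, so (5.2) gives $\Phi_l\le CV_k$. By Lemma 5.1(i), between times $l$ and $k$ the quantity $u_p$ comes within $o(1)$ of every point of $[-2,2]$.

Choose $l'\in[l,k]$ with $|u_p^{l'}-\kappa_j|\ge3/2$. Let $l''$ be an index in $[l,k]$ nearest to $l'$ among those with $|u_p^{l''}-\kappa_j|<1$. Then $\|z^{l'}-z^{l''}\|\ge c$, and (5.6) yields
$$k\ge|l'-l''|\ge\frac c{\Phi_l}\ge\frac c{V_k}\ge c\Big(k+\frac1\eta\Big).$$
In particular $V_k\ge c/k$. All indices strictly between $l'$ and $l''$ satisfy $q_j\ge1/2$. This proves (5.7) in the second case.

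*Step 4: the witnesses stay small.* The partial derivative of a witness is
$$\partial_{w_j}F=\frac{w_j}{1+w_j}+\frac{q_j(z)}{J(1+w_j)^2},\tag{5.8}$$
and its coefficient $e_n$ equals $1/(1+w_j)$. For $l<k$ we have $w_j^l\le1$. By (3.3), $\ln w_j$ increases by at most $4\sigma/J$ at step $l$. If $q_j(z^l)\ge1/2$, it decreases by at least $c_1/J$, where $c_1=1/(16(1+B))$.

We now fix $\sigma=\min\{c_1\alpha/8,1/4\}$, and then $J$. By (5.7),
$$\ln w_j^k\le-\frac{(c_1\alpha-4\sigma)k}J\le-\frac{4\sigma k}J .$$
Using (5.3), (5.6) and (5.7), we obtain
$$\frac{\|\pi^k\|}{V_k}\le C\sqrt\eta\,(k+1)^{5/2}\exp\Big(-\frac{4\sigma k}J\Big)\le\eta^{1/4}$$
for $p\ge p_0$, uniformly in $k$. This completes the induction.

*Step 5: conclusion.* For $k\le2^{2^p}$, the drivers are positive and their gradient is nonzero, so $G(x^k)\ne0$. If also $k\ge4^{p^2}=\eta^{-2}$, then $w_j^k=o(1)$ and $(r_p^k)^4\le\Phi_k/\eta=o(1)$. For the index $j$ such that $\kappa_j$ is nearest to $u_p^k$, we get $q_j(z^k)\le-\sigma/2+o(1)$. By (5.8), $\partial_{w_j}F(x^k)\le-\sigma/(3J)$. ∎

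### 5.4 Proof of Theorem 5.1

We may assume $p_0\ge10$. Take independent blocks of depths $p_0,2p_0,4p_0,\dots,p^*$, with $p^*$ as large as $N$ pixels allow. A block has $4p+2+J$ pixels, so $p^*\ge cN$ and there are $O(\ln N)$ blocks. Give each remaining pixel its own measurement, with $y_m=2$ and $b_m=1$, and no penalty. These pixels stay equal to $1$. This proves (i).

Up to an additive constant, $F$ is a sum of nonnegative terms and of one bounded term per block. At $x^0$, each block contributes $O(1)$. Hence $\Delta_0\le C\ln N$, and all pixels are at most $C\ln N$ on the initial sublevel set. The partial derivatives of $F$ are bounded by an absolute constant. This proves (ii). Theorem 4.1 then gives the upper bound in (iii), since $\rho=1/2$.

Algorithm 1 acts on the blocks independently. Since $2^{2^p}\ge4^{(2p)^2}$ for $p\ge10$, the time intervals of Proposition 5.1 cover $[4^{p_0^2},2^{2^{p^*}}]$. For the finitely many $k<4^{p_0^2}$, the residual of the first block is nonzero and does not depend on $N$. Any $\epsilon>0$ smaller than the norms of these residuals and than $\sigma/(3J)$ gives $T_\epsilon(0)>2^{2^{p^*}}$. ∎

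## 6. Application to Poisson denoising

The penalty of Section 5 was designed for the proof. We now turn to the edge-preserving penalty used in [1].

### 6.1 Problem statement

Consider an image with two rows and $K$ columns, so that $N=2K$. Let $H=\mathbf I_N$ and
$$\mathcal R(x)=\lambda\sum_{n=1}^N\vartheta\big(\|[\Delta x]_n\|\big)+\frac{\lambda^2}2\|x\|^2,\qquad\vartheta(t)=\frac{t^2}{1+t^2}.$$
Here $\Delta$ is the discrete gradient with forward differences, set to zero across the border. Denote the top row by $(a'_i)$ and the bottom row by $(a_i)$. With the conventions $a_{K+1}=a_K$ and $a'_{K+1}=a'_K$, the sum above reads
$$\sum_{i=1}^K\Big(\vartheta\big(\|(a'_{i+1}-a'_i,\ a_i-a'_i)\|\big)+\vartheta(a_{i+1}-a_i)\Big).$$

Let $h=1/1500$ and $\kappa=h/24$, and let $1/\lambda$ be an integer. There are two types of pixels.

- The top row and $a_1$ are *bright*, with $y=2$ and $b=1$.
- The pixels $a_2,\dots,a_K$ are *dark*, with $y=\lambda^{-2}$ and $b$ defined by $1-y/b=\lambda(\frac12+h)$.

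The initial image is $x^0=\frac\kappa2\mathbf 1$. The Lipschitz constant $L_{\mathcal R}$ of $\nabla\mathcal R$ given in [1, Section 6.2.1] lies in $[4\lambda,17\lambda]$.

### 6.2 An exponential separation

**Theorem 6.1 (Geman–McClure penalty).** *There are absolute constants $\lambda,\epsilon,c,C>0$ such that the following hold on this instance for all $K\ge C$ and $M_{\mathcal R}\in[L_{\mathcal R},1]$.*

*(i) If $\mu=0$ and $k\le2^{cK}$, then $x^k$ is at distance at least $c\sqrt K$ from every $\epsilon$-critical point. This remains true if $M_{\mathcal R}$ is replaced in (3.2) by arbitrary numbers in $[0,1]$ that depend on the pixel and on the iteration.*

*(ii) If $\mu\in(0,1]$, then $T_\epsilon(\mu)\le CK\ln^2(3/\mu)$.*

In particular, (i) covers the one-step-late algorithm.

*Proof.* Part (ii) follows from Theorem 4.1, since $\rho=1$ and $\Delta_0=O(K)$.

For (i), let $\epsilon=\lambda h/2$, where $\lambda$ is small and is fixed last. The Geman–McClure sum contributes $O(\lambda)$ to every partial derivative. In particular $g_n+e_n\ge1-C\lambda>0$, so the update is well defined even with zero curvature. A bright pixel with value $s$ has partial derivative
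$$\frac{s-1}{s+1}+\lambda^2s+O(\lambda).\tag{6.1}$$

Let $\psi(t)=\vartheta'(t)=2t/(1+t^2)^2$. This function is odd and $2$-Lipschitz. It increases on $[0,1/\sqrt3]$ and decreases afterwards. Set
$$f(a)=\psi(1-a)-\tfrac12,\qquad\omega_i=\psi(a_i-a_{i+1}).$$
Then $f(0)=0$ and $f$ increases on $[0,1/4]$. If $a_i\le2$ is dark and all bright pixels are within $\zeta$ of $1$, then
$$\lambda^{-1}\partial_{a_i}F=h-f(a_i)-\omega_{i-1}+\omega_i+O(\zeta+\lambda).\tag{6.2}$$
Fix $\zeta\in(0,1/2]$ so that the remainder is at most $h/4$ in modulus whenever $\lambda\le\zeta$.

*Step 1: at an $\epsilon$-critical point, any 15 consecutive dark pixels include one above $1/4$.* By (6.1), the bright pixels of such a point equal $1+O(\lambda)$. No dark pixel exceeds $2$, since the largest one would then dominate its neighbours and have partial derivative at least $\lambda/2>\epsilon$. From $\partial_{a_i}F\ge-\epsilon$ and (6.2), we obtain
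$$\omega_i\ge\omega_{i-1}+f(a_i)-2h\qquad(2\le i\le K).\tag{6.3}$$

Suppose the claim fails. Since $a_1>1/4$, there is an index $i$ with $a_i>1/4$ and $a_{i+1},\dots,a_{i+15}\le1/4$. Both $\omega_i$ and $f(a_{i+1})$ are nonnegative. If $a_{i+1}\le1/8$, then $\omega_i\ge\min\{\psi(1/8),\psi(2)\}=0.16$. Otherwise, $f(a_{i+1})\ge f(1/8)>0.06$.

In both cases, (6.3) gives $\omega_{i+l}\ge0.06-30h=0.04$ for $1\le l\le14$. Hence $a_{i+l}-a_{i+l+1}\ge0.02$ for these $l$. Summing gives $a_{i+1}\ge0.28$, a contradiction.

*Step 2: the bright pixels settle.* Let a bright pixel have value $s\in[\kappa/2,2]$, and let $s^+$ be its next value. At $\xi=2$, the expression (3.5) is at least $1-s/(s+1)-C\lambda>0$, so $s^+<2$. By (3.2) and (6.1),
$$s^+-1=(1-\beta)(s-1)+O(\lambda),\qquad\beta=\frac{s^+}{2+M_{\mathcal R}s^+(s+1)}\in(0,1).$$
The pixel increases if $s\le1/2$, and $s^+\ge1/4$ otherwise. It therefore stays in $[\kappa/2,2]$, and $\beta\ge\kappa/16$. Consequently there is an absolute $k_*\ge1$ such that, for small $\lambda$, all bright pixels are within $\zeta$ of $1$ at all times $k\ge k_*$.

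*Step 3: the dark pixels rise one after another, exponentially slowly.* For $i\ge2$, let $t_i$ be the first time at which some $a_j$ with $j\ge i$ exceeds $\kappa$. A dark pixel with value at most $\kappa$ has $e_n\in[1/2,1]$ and partial derivative at least $-C\lambda$. By (3.3), one iteration multiplies it by at most $\exp(C\lambda)$. For small $\lambda$, this gives $t_2>2k_*$.

Let $j>i$ and $k_*\le k<t_i$. Then $a_j$ and its horizontal neighbours are at most $\kappa$, and (6.2) gives
$$\partial_{a_j}F\ge\lambda\big(h-6\kappa-h/4\big)=\lambda h/2 .$$
By (3.3), $a_j$ is divided by at least $1+\lambda h/4$ at each of these iterations. If $t_i$ is finite, then $a_j\le\kappa(1+\lambda h/4)^{-t_i/2}$ at time $t_i$. Returning above $\kappa$ requires at least $c\,t_i$ further iterations. Hence $t_{i+1}\ge(1+c)t_i$, which also holds when $t_i=+\infty$.

It follows that the right half of the bottom row stays at most $\kappa$ for all $k\le2^{cK}$. By Step 1, every $\epsilon$-critical point has at least $\lfloor K/30\rfloor$ pixels above $1/4$ in that half. This proves (i). ∎

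**Remark 6.1.** In this example, an edge has to travel along the dark row. The pixels ahead of it decay for as long as they wait, so the edge covers only $O(\ln k)$ pixels in $k$ iterations. A shift limits the decay of $\ln(x_n+\mu)$ to about $\ln(1/\mu)$, whatever the wait.

## 7. Conclusion

For nonconvex Poisson problems, the position of the logarithmic barrier governs the worst-case complexity of VBMM. With the barrier at zero, the complexity at a fixed small tolerance is doubly exponential over rational penalties with polynomially bounded parameters. It is at least exponential for the Geman–McClure penalty. A shift or a floor $\mu\le1$ restores a polynomial bound, at a cost $\ln^2(3/\mu)$ that cannot be improved.

These are worst-case results. We have not optimized their absolute constants, and they do not predict iteration counts on clinical data. Whether the Geman–McClure penalty itself can force a doubly exponential number of iterations remains open.
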